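# Cover Times of Negative Feedback with Noisy Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative feedback algorithm explores a graph by leaving each node along an outgoing edge of least count. Fang, Samorodnitsky and Xu showed that it beats the random walk on several special graphs, and left general graphs open. We analyse this rule on every finite connected undirected graph, after adding independent noise to the counts.

Suppose first that the counts grow by Gamma increments of mean $1$ and variance $1/k$, for an integer $k$. Then the expected time to traverse all directed edges is at most $O(k)$ times that of the random walk from its worst start. On the two-dimensional torus with $n$ nodes, and for $k=o(\sqrt{\log n})$, it is at most $(1+o(1))/k$ times the cover time of the random walk.

Suppose instead that the increments equal $1$ and the initial counts are Gaussian, with variance above a graph-dependent threshold. Then we express the same expected time through the maximum of the Gaussian free field, with an explicit error. At the threshold, this rule loses at most a universal constant factor to the random walk on every graph, and gains a factor of order at least $\sqrt{\log n}$ on the torus. The noise-free rule is not covered by these results.

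## 1 Introduction

Let $X_0,X_1,\dots$ be the nodes visited by an exploration algorithm on a connected graph with $n$ nodes and $m$ edges. Each edge gives two *arcs*, one in each direction. We study
$$T_C=\text{the number of steps until every node has been visited},$$
$$T_A=\text{the number of steps until every arc has been traversed}.$$
Clearly $T_C\le T_A$. In reinforcement learning, $T_A$ is the time needed to try every action in every state.

For the random walk, the cover time $t_{\rm cov}=\max_{X_0}\mathbb E[T_C]$ is well understood. It is determined up to constants by the Gaussian free field (Ding, Lee and Peres, 2012). On the two-dimensional torus it is asymptotic to $\frac1\pi n\log^2n$ (Dembo, Peres, Rosen and Zeitouni, 2004).

Fang, Samorodnitsky and Xu (2023) asked whether a simple count-based strategy can be proved to do better. Their negative feedback algorithm always takes a least-used outgoing arc. They obtained improvements on stars, paths, circles, cliques and balanced trees. For an arbitrary graph they treated feedback at the starting node only, and for grids they gave simulations.

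Other work shows why the general question is delicate. Deterministic rules of this kind, called rotor walks, cover a graph in $O(m\cdot\text{diameter})$ steps (Yanovski, Wagner and Bruckstein, 2003), but can need order $n^{3/2}$ steps on the torus (Friedrich and Sauerwald, 2010). Even with independent uniform initial rotors, the clockwise rotor walk on $\mathbb Z^2$ visits only order $t^{2/3}$ nodes in $t$ steps, against $t/\log t$ for the random walk (Bou-Rabee and Peres, 2026). Speed-ups for related local rules are known on even-degree expanders of high girth (Berenbrink, Cooper and Friedetzky, 2012) and on stars (Ding and Anantharam, 2026). We know of no earlier rule based on exit counts that is proved both to be competitive with the random walk on all graphs and to beat it on the two-dimensional grid.

We show that the least-count rule has both properties once its counts are noisy. The noise is independent and identically distributed over the arcs, and the agent reads only the counts at its current node. Our results are as follows.

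**I.** Let each count grow by Gamma increments of mean $1$ and variance $1/k$, with $k$ an integer. The case $k=1$ is exactly the random walk. On an **arbitrary** connected graph, $\mathbb E[T_A]$ is at most $Ck$ times its worst-start value for the random walk. On the **two-dimensional torus**, for $k=o(\sqrt{\log n})$,
$$\mathbb E[T_C]\le\frac{1+o(1)}{k}\,t_{\rm cov}.$$
Thus one fixed rule is asymptotically faster on the torus by any prescribed factor, and is never slower by more than a constant factor in covering the arcs of any graph.

**II.** Keep the unit increments of the original algorithm, and start the counts from Gaussians of variance $a$. For $a$ above a threshold $\sigma$ that depends on the graph, we compute $\mathbb E[T_A]$ with a two-sided error bound. Under the additional assumptions in Theorem 3.3, the formula reads
$$\mathbb E[T_A]\sim\sqrt{8am\,t_{\rm cov}}.$$

**III.** Both results rest on a property of the integer circulations of a graph. Their smoothing parameter, which is the threshold $\sigma$, always satisfies $m\sigma\le C(t_{\rm cov}+m\log n)$.

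Section 2 defines the algorithms. Section 3 states the results for arbitrary graphs, and Section 4 derives the improvements. Section 5 discusses related methods, and Section 6 concludes. The proofs are in the appendices.

## 2 Cover Time Formulation

Throughout, $G=(V,E)$ is a connected simple undirected graph with $3\le n<\infty$, and the starting node $s$ is arbitrary. The set of arcs is $A$. An arc $e$ goes from $e^-$ to $e^+$, and $d_v$ is the degree of $v$. The letter $C$ denotes a universal constant that may change from line to line.

Every arc carries a real-valued count. At each step the agent takes the outgoing arc of least count, and that count is then increased.

**Gamma increments ($\pi_k$).** Fix an integer $k\ge1$. All initial counts and all increments are independent Gamma variables with mean $1$ and variance $1/k$.

**Gaussian initial counts ($\pi^a$).** Fix $a>0$. The initial counts are independent $N(0,a)$ variables, and every increment equals $1$.

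**Remark 2.1.** Since the exponential law is memoryless, $\pi_1$ is the random walk $\pi_{rw}$. As $k\to\infty$ with the number of steps fixed, the probability that $\pi_k$ always takes a least-used arc tends to one. So this family runs from the random walk to the least-used-arc principle of Fang et al. (2023).

**Random walk parameters.** Let $H(x,y)$ be the expected hitting time of $y$ from $x$, and let $R(x,y)$ be the effective resistance. Write $t_{\rm hit}$ and $R$ for their maxima. Let $\eta$ be the Gaussian free field, that is, the centred Gaussian vector with $\eta_s=0$ and $\mathbb E(\eta_x-\eta_y)^2=R(x,y)$. Put
$$\mathsf M=\mathbb E\max_v\eta_v,\qquad t_\star=t_{\rm cov}+m\log n .$$
We use the known relations
$$mR\le t_{\rm hit}\le t_{\rm cov},\qquad R\le2\pi\mathsf M^2,\qquad C^{-1}m\mathsf M^2\le t_{\rm cov}\le Cm\mathsf M^2. \tag{1}$$
The last is due to Ding, Lee and Peres (2012). If $t_{\rm hit}=o(t_{\rm cov})$, then $t_{\rm cov}\sim m\mathsf M^2$ (Zhai, 2018).

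The random walk needs $\Omega(m\log m)$ steps to traverse all edges (Zuckerman, 1991, 1992), so
$$t_\star\le C\max_s\mathbb E_{\pi_{rw}}[T_A]. \tag{2}$$
For bounded average degree we also have $t_\star=O(t_{\rm cov})$, because $t_{\rm cov}\ge(1-o(1))n\log n$ (Feige, 1995).

**The smoothing parameter.** For $F\in\mathbb R^A$, let
$$\operatorname{div}F(v)=\sum_{e^-=v}F_e-\sum_{e^+=v}F_e .$$
Call $F$ a *circulation* if $\operatorname{div}F=0$. The integer circulations form a lattice $\Lambda$ of rank $\rho=2m-n+1$. Its dual $\Lambda^*$ consists of the real circulations $w$ with $\langle w,c\rangle\in\mathbb Z$ for all $c\in\Lambda$. With $|\cdot|$ the Euclidean norm, define
$$\sigma=\min\Big\{a\ge\log n:\ \sum_{w\in\Lambda^*}e^{-a|w|^2}\le2\Big\},\qquad t_\circ=t_{\rm hit}+m\sigma. \tag{3}$$
Apart from its normalisation and the floor at $\log n$, this is the squared smoothing parameter of Micciancio and Regev (2007). Informally, noise of variance $\sigma$ on each arc hides the fact that cycles are traversed an integer number of times.

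## 3 Results for an Arbitrary Graph

We first bound the amount of noise that is needed. An arc together with its reverse counts as a directed cycle of length two.

**Theorem 3.1.**

(a) For every $G$, we have $m\sigma\le Ct_\star$. Hence $t_\circ\le Ct_\star$.

(b) If the directed cycles of length at most $L$ span the real circulations, then $\sigma\le CL\log n$.

(c) On the two-dimensional torus, $\sigma\le C\log n$.

The next two theorems are the main results.

**Theorem 3.2 (Gamma increments).** For every $G$ and every integer $k\ge1$,
$$\mathbb E_{\pi_k}[T_A]\le C\Big(\frac{t_\star}{k}+k\,t_\circ\Big). \tag{4}$$
Moreover, for every $\delta\in(0,1]$,
$$\mathbb E_{\pi_k}[T_A]\le(1+\delta)\frac{t_{\rm hit}\log n}{k}+\frac C\delta\sqrt{t_\circ t_\star}+Ck\,t_\circ. \tag{5}$$

The first term in (5) is the bound of Matthews (1988), multiplied by the variance of an increment.

**Theorem 3.3 (Gaussian initial counts).** For every $G$ and every $a\ge\sigma$,
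$$\Big|\,\mathbb E_{\pi^a}[T_A]-2m\sqrt{2a}\,\mathsf M\,\Big|\le C\Big(\sqrt{(t_{\rm hit}+m)\,t_{\rm cov}}+m\sqrt{a\log n}\Big). \tag{6}$$
In particular, $\mathbb E_{\pi^a}[T_A]\sim\sqrt{8am\,t_{\rm cov}}$ along any sequence with $a\ge\sigma$, $t_{\rm hit}=o(am)$ and $t_{\rm hit}+m\log n=o(t_{\rm cov})$.

**Corollary 3.4.** For every $G$ and every integer $k\ge1$,
$$\mathbb E_{\pi_k}[T_A]\le Ck\max_s\mathbb E_{\pi_{rw}}[T_A],\qquad \mathbb E_{\pi^\sigma}[T_A]\le C\sqrt{t_\circ t_\star}\le C\max_s\mathbb E_{\pi_{rw}}[T_A].$$
For bounded average degree, the two cover times are therefore $O(k\,t_{\rm cov})$ and $O(t_{\rm cov})$.

Theorem 3.2 comes from an exact identity that replaces the non-Markovian walk by ordinary random walks. Stating it requires two constructions.

*Clocks.* Give each arc an independent Poisson process $P_e$ of rate one. Each node $v$ has a local time $\ell_v$, which starts at $0$ and grows at speed $1/d_v$ while the agent is at $v$. The agent crosses $e$ whenever $P_e(\ell_{e^-})$ reaches a new multiple of $k$. Its moves follow $\pi_k$, since the next crossing time of $e$, divided by $k$, has the law of its count.

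*Parking.* Given $F\in\mathbb Z^A$, place $-\operatorname{div}F(v)$ particles at each node $v$, where a negative number means that many holes. Particles and holes are equal in number. Move one particle at a time, by random walk steps at rate one. A particle that lands on a hole cancels it. Let $\Theta(F)$ be the time until no particle remains.

Let $p_x\in\mathbb Z^A$ be the indicator of a fixed path from $s$ to $x$, with $p_s=0$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the normalised Laplacian.

**Theorem 3.5.** For every $G$ and every integer $k\ge1$, there is a randomised stopping time $\beta$ of $(P_e)_{e\in A}$ with the following properties. First, $\mathbb E\beta\le Ck^2\sigma$ and $P_e(\beta)\ge k$ for all $e$. Second, the time $\tau=\inf\{t:\ell_v(t)>\beta\text{ for all }v\}$ satisfies
$$\tau\overset{d}{=}2m\beta+\Theta(F)+\sum_{i=2}^n\frac{\mathsf e_i}{\lambda_i},\qquad F=P(\beta)+\mathbf 1_{\mathcal T}-r-kp_x. \tag{7}$$
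The objects on the right are sampled independently of $(\beta,P(\beta))$, as follows.

- The node $x$ has law $d_x/2m$, and $\mathcal T$ is a uniform spanning tree directed towards $x$.
- The vector $r$ vanishes on $\mathcal T$. Its other coordinates are independent and uniform on $\{0,\dots,k-1\}$.
- The parking process uses fresh randomness, and the $\mathsf e_i$ are independent standard exponentials.

## 4 Cover Time Improvement

Since $t_\star\le t_{\rm cov}+t_\circ$, the bound (4) gives a general criterion. Along any sequence of graphs with $t_\circ=o(t_{\rm cov})$, and for fixed $k$,
$$\limsup\ \frac{\mathbb E_{\pi_k}[T_C]}{t_{\rm cov}}\le\frac Ck .$$
We now apply the results of Section 3 to two families.

**Two-Dimensional Torus.** This is the $\sqrt n\times\sqrt n$ grid with periodic boundary.

**Theorem 4.1.** On the torus, the following hold as $n\to\infty$.

(a) If $k=o(\sqrt{\log n})$, then
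$$\mathbb E_{\pi_k}[T_C]\le\mathbb E_{\pi_k}[T_A]\le\frac{1+o(1)}{\pi k}\,n\log^2n=\frac{1+o(1)}k\,t_{\rm cov}.$$

(b) Both $\pi_k$ with $k=\lceil\sqrt{\log n}\rceil$ and $\pi^\sigma$ satisfy $\mathbb E[T_A]=O(n\log^{3/2}n)$.

(c) If $a/\log n\to\infty$, then $\mathbb E_{\pi^a}[T_A]\sim\frac4{\sqrt\pi}\sqrt a\,n\log n$.

**Planar Grid Worlds.** Consider plane graphs whose degrees and inner face lengths are at most $L$. These include rectangular grids, grids with separated obstacles of bounded size, and trees of bounded degree.

**Theorem 4.2.** There is a constant $C_L$ such that every such graph satisfies
$$\mathbb E_{\pi_k}[T_A]\le C_L\Big(\frac{t_{\rm cov}}k+k\,t_{\rm hit}\Big),\qquad \mathbb E_{\pi^\sigma}[T_A]\le C_L\sqrt{t_{\rm hit}\,t_{\rm cov}}.$$

Within this family, suitable parameters therefore give an unbounded speed-up whenever $t_{\rm hit}=o(t_{\rm cov})$. This condition holds for square grids with boundary, which appear in the experiments of Fang et al. (2023).

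## 5 Connections and Discussions

### 5.1 Connection with Rotor Walks and Local Times

The description of a trajectory by its arc counts and its tree of last exits is classical. It underlies the BEST theorem, the theory of rotor walks (Holroyd et al., 2008), and formulas for the local times of Markov chains (Huang, Kious, Sidoravicius and Tarrès, 2018). Lemma A.1 is the version we need. The clocks are a form of Rubin's construction (Davis, 1990), and the least action argument for parking follows Diaconis and Fulton (1991).

The difficulty for a least-count rule is that the unfinished rounds at different nodes are dependent, so their errors can add up coherently. Noise above the smoothing threshold reduces these errors to a uniform spanning tree and independent remainders.

### 5.2 Connection with Lattice Smoothing

Jerison, Levine and Pike (2015) used a smoothing parameter to bound the mixing time of sandpiles. Our proof of Theorem 3.1(a) applies the Gaussian packing argument of Kuelbs and Li (1993) to maps from the graph to the circle. Parts (b) and (c) use the Gram–Schmidt bound of Gentry, Peikert and Vaikuntanathan (2008).

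In Lemma B.1, the Fourier transform of the square root of a probability law is borrowed from Regev (2009). The convolution step there is the passage from total variation to separation of Aldous and Diaconis (1987).

## 6 Conclusion

With noisy counts, the least-count rule can be compared with the random walk on every connected undirected graph, and it is provably faster on two-dimensional grids.

Three questions remain open here. We have not proved a lower bound matching Theorem 4.1(a). On bounded-degree expanders and on tori of fixed dimension at least three, $t_\circ$ has the same order as $t_{\rm cov}$, so our bounds give no speed-up. Finally, our theorems do not determine the cover time of the noise-free rule on the grid.

# Appendices

## A Preliminary Lemmas

For $h\in\mathbb R^V$, put
$$\nabla h(e)=h(e^+)-h(e^-),\qquad \Delta h(v)=\sum_{u\sim v}\big(h(v)-h(u)\big),\qquad \hat h_e=h(e^-),\qquad [h]=\sum_vd_vh(v).$$
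Then $\langle F,\nabla h\rangle=-\langle\operatorname{div}F,h\rangle$ and $\operatorname{div}\hat h=\Delta h$. In particular, constant vectors are circulations.

Let $D=\operatorname{diag}(d_v)$, and let $\kappa$ be the number of spanning trees. A subscript $x$ on a matrix means that row and column $x$ are deleted. Recall that $\det\Delta_x=\kappa$ and $\Delta_x^{-1}(v,v)=R(v,x)$.

For $F\in\mathbb R^A$, let $\varphi^F$ solve $\Delta\varphi^F=\operatorname{div}F$ with $\varphi^F(s)=0$. Define the seminorm
$$\|F\|_*=\operatorname{osc}\varphi^F=\max\varphi^F-\min\varphi^F.$$
Note that $\|p_x\|_*=R(s,x)$.

Both algorithms are instances of one deterministic construction. Each arc $e$ has an unbounded, locally finite set of *ring times* in $(\ell_0,\infty)$, and these sets are disjoint. All local times start at $\ell_0$. The local time of the current node $v$ grows at speed $1/d_v$, and the agent crosses an outgoing arc when it rings. The *state* $(X(t),\ell(t))$ is taken right-continuous. Let $N_e(\ell)$ count the ring times of $e$ up to and including $\ell_{e^-}$.

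**Lemma A.1.** Suppose $\ell_v>\ell_0$ for all $v$. Then $(x,\ell)$ occurs as a state if and only if both of the following hold.

(i) $\operatorname{div}N(\ell)=\delta_s-\delta_x$.

(ii) For each $v\ne x$, the value $\ell_v$ is a ring time of an arc $e_v$ leaving $v$, and these arcs form a spanning tree directed towards $x$.

*Proof.* If the state occurs, (i) is conservation along a path from $s$ to $x$. For (ii), let $e_v$ be the last exit from $v$. Its head is either $x$ or a node with a later last exit, so these arcs form a tree.

Conversely, assume (i) and (ii). Run the agent until it first stands at a node $y$ whose local time equals $\ell_y$. The local times $\ell'$ at that moment satisfy $\ell'\le\ell$. Put $B=N(\ell)-N(\ell')\ge0$, so that $\operatorname{div}B=\delta_y-\delta_x$.

Since $B$ has no outflow from $y$, we must have $y=x$. Thus $B$ is a circulation with no flow through $x$. If $\ell'_v<\ell_v$, then $v\ne x$ and $B_{e_v}\ge1$. The head $u$ of $e_v$ then has positive outflow, so $\ell'_u<\ell_u$. Following the tree leads to $x$, a contradiction. Hence $\ell'=\ell$. ∎

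**Lemma A.2.**

(a) If $F$ has independent Poisson coordinates of mean $a$, then $(\mathbb E\|F\|_*^4)^{1/4}\le C(\sqrt a\,\mathsf M+\log n)$.

(b) If $F$ has independent centred coordinates in $[-1,1]$, then $\mathbb E\|F\|_*\le C(\mathsf M+\log n)$.

(c) If $\mathcal T$ is a uniform spanning tree directed towards a fixed node $x$, then $\mathbb E\|\mathbf 1_{\mathcal T}\|_*\le C(\sqrt R\,\mathsf M+\log n)$.

*Proof.* Suppose a process $(Z_v)_{v\in V}$ satisfies
$$\mathbb Ee^{\lambda(Z_y-Z_z)}\le e^{2a\lambda^2R(y,z)}\qquad\text{for all }y,z\text{ and }|\lambda|\le1. \tag{8}$$
Chernoff's bound gives $\mathbb P\big(|Z_y-Z_z|\ge\sqrt{8aR(y,z)u}+2u\big)\le2e^{-u}$.

Theorem 3.5 of Dirksen (2015) applies to increments with tails $\mathbb P(|Z_y-Z_z|\ge\sqrt u\,\mathsf d_2+u\,\mathsf d_1)\le2e^{-u}$, for metrics $\mathsf d_1,\mathsf d_2$. It bounds the $L^4$ norm of $\max_v|Z_v-Z_s|$ by $C(\gamma_2(\mathsf d_2)+\gamma_1(\mathsf d_1))+2\max_v\|Z_v-Z_s\|_{L^4}$, where $\gamma_1,\gamma_2$ are Talagrand's functionals. Here $\gamma_2\le C\sqrt a\,\mathsf M$ by the majorizing measure theorem (Talagrand, 1987), and $\gamma_1\le C\log n$ because $\mathsf d_1\le2$. Using (1) for the last term, we get
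$$\|\operatorname{osc}Z\|_{L^4}\le C(\sqrt a\,\mathsf M+\log n). \tag{9}$$

It remains to check (8). Let $\Delta h=\delta_y-\delta_z$. Then $h$ is the potential of a unit current, so $|\nabla h(e)|\le1$ and $|\nabla h|^2=2R(y,z)$. Also
$$\varphi^F(y)-\varphi^F(z)=-\langle F,\nabla h\rangle.$$
Independence and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ now give (8) for $Z=\varphi^F$ in case (a), and with $a=1$ in case (b).

For (c), give arc $e$ the weight $e^{\lambda\nabla h(e)}$. Conjugating the weighted Laplacian by $\operatorname{diag}(e^{\lambda h})$ yields the symmetric matrix $\Delta+Q$, where $Q$ is diagonal and
$$Q(v)=\sum_{e^-=v}\big(e^{\lambda\nabla h(e)}-1\big)\le-\lambda\Delta h(v)+\lambda^2\sum_{e^-=v}\nabla h(e)^2.$$
The eigenvalues of a weighted Laplacian have nonnegative real parts, so $\Delta+Q$ is positive semidefinite. Use the directed matrix-tree theorem, and then apply $t\le e^{t-1}$ to each eigenvalue of $\Delta_x^{-1}(\Delta+Q)_x$:
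$$\mathbb Ee^{\lambda\langle\mathbf 1_{\mathcal T},\nabla h\rangle}=\frac{\det(\Delta+Q)_x}{\det\Delta_x}\le\exp\Big(\sum_vR(v,x)Q(v)\Big)\le e^{-\lambda(R(y,x)-R(z,x))+2\lambda^2R\cdot R(y,z)}.$$
Thus $Z=\varphi^{\mathbf 1_{\mathcal T}}-R(\cdot,x)$ satisfies (8) with $a=R$. Finally, $\|\mathbf 1_{\mathcal T}\|_*\le\operatorname{osc}Z+R$, and $R\le C\sqrt R\,\mathsf M$ by (1). ∎

## B Proof of Results in Section 3

### Proof of Theorem 3.1

(a) For $w\in\Lambda^*$, define $\Phi_w(v)=\exp(2\pi i\langle w,p_v\rangle)$. Since $p_{e^-}+\mathbf 1_e-p_{e^+}\in\Lambda$, we have
$$\Phi_w(e^+)=e^{2\pi iw_e}\,\Phi_w(e^-). \tag{10}$$

We claim that the points $z_w=(\Phi_w-1,w)\in\mathbb C^V\times\mathbb R^A$ are at mutual distance at least $1/2$ in the supremum norm. Suppose $\|z_w-z_{w'}\|_\infty<1/2$. Then $\Phi_w/\Phi_{w'}=e^{2\pi ih}$ for a real function $h$ with $\|h\|_\infty<1/8$. By (10), the vector $w-w'-\nabla h$ is integral. Its entries have modulus below $3/4$, so it vanishes. Hence $w-w'$ is both a gradient and a circulation, and $w=w'$.

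Let $Z=(\eta+i\eta',\zeta)$, where $\eta'$ is an independent copy of $\eta$ and $\zeta$ is an independent standard Gaussian vector in $\mathbb R^A$. Put
$$u=8\,\mathbb E\|Z\|_\infty\le C(\mathsf M+\sqrt{\log n}).$$
The open ball $B$ of radius $u/4$ about the origin has $\mathbb P(Z\in B)\ge1/2$. By the claim, the sets $uz_w+B$ are disjoint.

By (10), the squared Cameron–Martin norm of $z_w$ is
$$\sum_{\{x,y\}\in E}|\Phi_w(x)-\Phi_w(y)|^2+|w|^2\le(2\pi^2+1)|w|^2\le22|w|^2.$$
Since $B$ is symmetric, the Gaussian shift formula and Jensen's inequality give
$$\mathbb P(Z\in uz_w+B)\ge e^{-11u^2|w|^2}\,\mathbb P(Z\in B).$$
Summing over $w$ shows that $\sum_we^{-11u^2|w|^2}\le2$. Therefore $\sigma\le C(\mathsf M^2+\log n)$, and (1) completes the proof.

(b) Choose linearly independent $c_1,\dots,c_\rho\in\Lambda$, and let $\tilde c_j$ be their Gram–Schmidt vectors. Consider the coordinates of $w\in\Lambda^*$ in the orthonormal basis $\tilde c_j/|\tilde c_j|$. Given the first $j-1$ coordinates, the condition $\langle w,c_j\rangle\in\mathbb Z$ confines the $j$th to a coset of $\mathbb Z/|\tilde c_j|$. By Poisson summation, a Gaussian sum over a coset is at most the sum over the subgroup. Summing out the coordinates from last to first gives
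$$\sum_{w\in\Lambda^*}e^{-a|w|^2}\le\prod_{j=1}^\rho\ \sum_{q\in\mathbb Z}e^{-aq^2/|\tilde c_j|^2}.$$
If all $|\tilde c_j|^2\le L$, this is at most $2$ for $a=CL\log n$, since $\rho\le n^2$. Under the hypothesis of (b), we may take the $c_j$ to be cycles of length at most $L$.

(c) The unit squares and the cycles of length two span a subspace of codimension two in the circulations. Choose a basis of it from these cycles, and append one straight horizontal loop and one straight vertical loop. Modulo the subspace, each loop equals the average of its $\sqrt n$ parallel translates, which has norm $1$. So all $|\tilde c_j|^2\le4$, and the bound in (b) applies. ∎

### Proof of Theorem 3.5

Call a measure on $\mathbb Z^A/k\Lambda$ *invariant* if translations by $\Lambda$ preserve it. Call a random vector $Y\in\mathbb Z^A$ invariant if the law of its class is invariant. Such a vector satisfies
$$\mathbb P(Y+z\in k\Lambda)=k^{-\rho}\,\mathbb P(Y+z\in\Lambda)\qquad(z\in\mathbb Z^A). \tag{11}$$
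Adding an independent vector preserves invariance.

**Lemma B.1.** There is $b\le Ck^2\sigma$ with the following property. Let $Y$ have independent Poisson coordinates of mean $b$. On an extension of the probability space, there is an event of probability $1/2$ on which all $Y_e\ge k$, and conditionally on which $Y$ is invariant.

*Proof.* Let $K=\lceil C_0k^2\sigma\rceil$, where $C_0$ is a large universal constant. We first treat the vector that counts the heads in $K$ fair coin tosses on each arc. Let $\mu$ be the law of its class.

*Step 1: a likely set of frequencies.* Put $I=A\times\{1,\dots,K\}$. Let $\psi\in\ell^2(\mathbb Z^I)$ be the square root of the uniform law on $\{0,1\}^I$, and let $\mathcal F\psi$ be its Fourier transform. Then
$$|\mathcal F\psi(\xi)|^2=\prod_{(e,j)\in I}(1+\cos2\pi\xi_{e,j})$$
is a probability density on $(\mathbb R/\mathbb Z)^I$. Sample $\xi$ from it, and define
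$$Z_e=\sum_{j=1}^Ke^{2\pi i\xi_{e,j}},\qquad y_e(\xi)=\frac{\arg Z_e}{2\pi}\in(-\tfrac12,\tfrac12].$$
The $y_e$ are independent and symmetric, and $\mathbb EZ_e=K/2$. For $0\le u\le1/2$, Hoeffding's inequality gives
$$\mathbb P(|y_e|\ge u)\le\mathbb P(\operatorname{Re}Z_e\le K/4)+\mathbb P(|\operatorname{Im}Z_e|\ge\pi uK/2)\le3e^{-Ku^2/8}.$$
Hence $\mathbb Ee^{\lambda y_e}\le e^{C_1\lambda^2/K}$ for all real $\lambda$, with $C_1$ universal.

Let $S$ be the set of $\xi$ for which all $Z_e\ne0$ and
$$\langle y(\xi),w\rangle<\frac{|w|^2}{2k}\qquad\text{for every }w\in\Lambda^*\setminus\{0\}.$$
If $C_0\ge160C_1$, then
$$\varepsilon:=\mathbb P(\xi\notin S)\le\sum_{w\ne0}e^{-K|w|^2/(16C_1k^2)}\le\sum_{w\ne0}\big(e^{-\sigma|w|^2}\big)^{10}\le2^{-9}.$$
For the last step, the numbers $e^{-\sigma|w|^2}$ with $w\neq0$ sum to at most $1$ by (3). Each is at most $1/2$, because $w$ and $-w$ contribute equally.

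*Step 2: an invariant approximation.* Define $\psi'$ by $\mathcal F\psi'=\mathbf 1_S\,\mathcal F\psi$. Push the measure $|\psi'|^2$ forward by summing the $K$ coordinates on each arc and reducing modulo $k\Lambda$. Call the result $\mu'$. It has mass $1-\varepsilon$. By Cauchy–Schwarz and Parseval,
$$\|\mu-\mu'\|_1\le2\|\psi-\psi'\|_2=2\sqrt\varepsilon.$$

A character of $\mathbb Z^A/k\Lambda$ is a vector $\alpha\in(\mathbb R/\mathbb Z)^A$ with $k\langle\alpha,c\rangle\in\mathbb Z$ for all $c\in\Lambda$. The Fourier coefficient of $\mu'$ at $\alpha$ is
$$\int\mathcal F\psi'(\xi+\alpha)\,\overline{\mathcal F\psi'(\xi)}\,d\xi,$$
where $\alpha_e$ is added to all $K$ coordinates of arc $e$.

Suppose this coefficient is nonzero. Then some $\xi$ and $\xi+\alpha$ both lie in $S$, and $z=y(\xi+\alpha)-y(\xi)$ is a real lift of $\alpha$. Let $w$ be $k$ times the orthogonal projection of $z$ onto the circulations. Then $w\in\Lambda^*$ and $\langle z,w\rangle=|w|^2/k$. If $w\ne0$, this contradicts the definition of $S$, applied to $w$ and $-w$. So $w=0$, and $\alpha$ is trivial on $\Lambda$.

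Thus the Fourier transform of $\mu'$ vanishes at every character that is nontrivial on $\Lambda$. This says that $\mu'$ is invariant.

*Step 3: an exact invariant component.* Let $\nu=(\mu'-\mu)_+$. Since $\mu\ge\mu'-\nu\ge0$,
$$\mu*\mu\ \ge\ (\mu'-\nu)*(\mu'-\nu)\ \ge\ \mu'*(\mu'-2\nu).$$
The right side is an invariant signed measure of total mass at least $(1-\varepsilon)(1-\varepsilon-4\sqrt\varepsilon)\ge3/4$. Its positive part is invariant and is dominated by $\mu*\mu$. So the head counts of $2K$ coins per arc are invariant conditionally on some event of probability at least $3/4$.

*Step 4: Poisson variables.* Take $b=4K$. Write $Y=Y'+Y''$ with independent Poisson coordinates of mean $2K$. Realise $Y'_e$ as the number of heads among the first $J_e$ terms of a sequence of fair coins, where $J_e$ is Poisson of mean $4K$.

The event that all $J_e\ge2K$ and all $Y''_e\ge k$ has probability at least $1-4me^{-K/4}$. This is at least $2/3$ for large $C_0$, since $\sigma\ge\log n$. Given this event, $Y$ is the head count of the first $2K$ coins plus an independent vector. Intersect with the event of Step 3, and thin independently to make the probability exactly $1/2$. ∎

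Apply Lemma B.1 independently to the increments of $P$ over $(0,b],(b,2b],\dots$. Let $\beta$ be the right endpoint of the first interval in which the event occurs. Then $\mathbb E\beta=2b$ and all $P_e(\beta)\ge k$. Given $\beta$, the vector $P(\beta)$ is invariant. The processes $P'(\cdot)=P(\beta+\cdot)-P(\beta)$ are Poisson and independent of $(\beta,P(\beta))$.

For $\ell\in[0,\infty)^V$, write $P(\ell)=(P_e(\ell_{e^-}))_{e\in A}$. Parking can be run on these clocks. At local times $\ell$, node $v$ holds $-\operatorname{div}(F+P(\ell))(v)$ particles. Advance the local time of the first node that holds a positive number, in some fixed order, at speed $1/d_v$. The process ends almost surely, at local times $\ell^\circ$, and $\Theta(F)=[\ell^\circ]$.

**Lemma B.2.** For $F\in\mathbb Z^A$ and $\lambda>0$,
$$\int_{[0,\infty)^V}e^{-\lambda[\ell]}\,\mathbb P\big(F+P(\ell)\in\Lambda\big)\,d\ell=\frac{\mathbb Ee^{-\lambda\Theta(F)}}{\det(\Delta+\lambda D)}.$$

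*Proof.* Every $\ell$ with $F+P(\ell)\in\Lambda$ satisfies $\ell\ge\ell^\circ$. Indeed, suppose parking has reached $\ell'\le\ell$ with $\ell'_v=\ell_v$. The outflow from $v$ is the same at $\ell'$ as at $\ell$, and the inflow is no larger. So $v$ holds no particle, and its clock is not advanced.

The clocks beyond $\ell^\circ$ are fresh Poisson processes, by the strong Markov property. Substituting $\ell=\ell^\circ+\ell''$ therefore factors the integral into $\mathbb Ee^{-\lambda\Theta(F)}$ times its value at $F=0$. Termwise integration shows that this value is
$$\sum_{c\in\Lambda,\ c\ge0}\ \prod_v\frac{q_v!}{\big((1+\lambda)d_v\big)^{q_v+1}\prod_{e^-=v}c_e!},\qquad q_v=\sum_{e^-=v}c_e.$$

MacMahon's master theorem states that the coefficients of $z^q$ in $\prod_v(Bz)_v^{q_v}$ sum over $q$ to $1/\det(I-B)$, for a nonnegative matrix $B$ of spectral radius below one. Take $B$ to be the transition matrix of the random walk divided by $1+\lambda$. The displayed sum is then $1/\det\big((1+\lambda)D(I-B)\big)=1/\det(\Delta+\lambda D)$. ∎

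We now compute the Laplace transform of $\tau$ from
$$\frac{e^{-\lambda\tau}}\lambda=\int_0^\infty e^{-\lambda t}\,\mathbf 1\{\ell_v(t)>\beta\text{ for all }v\}\,dt.$$
Write the state as $(x,\beta+\ell)$. It can occur only at time $t=2m\beta+[\ell]$, and $dt=d_x\,d\ell_x$ while the agent is at $x$.

By Lemma A.1, the integral is a sum over $x$, over trees $\mathcal T$ directed towards $x$, and over one point of $P'_e$ for each $e\in\mathcal T$, followed by an integral over $\ell_x$. Take expectations. The Mecke formula for Poisson processes replaces each sum over points by a Lebesgue integral, and adds one point to the corresponding process. The vector of Poisson counts thus becomes
$$z=P(\beta)+P'(\ell)+\mathbf 1_{\mathcal T}.$$

The conditions of Lemma A.1 say that $k$ divides $z_e$ on $\mathcal T$ and that $\operatorname{div}\lfloor z/k\rfloor=\delta_s-\delta_x$. Equivalently, $z-r-kp_x\in k\Lambda$ for some $r\in\{0,\dots,k-1\}^A$ vanishing on $\mathcal T$, and this $r$ is then unique. With $F$ as in (7), we obtain
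$$\frac{\mathbb Ee^{-\lambda\tau}}\lambda=\sum_{x,\mathcal T,r}d_x\int e^{-\lambda[\ell]}\;\mathbb E\Big[e^{-2m\lambda\beta}\,\mathbf 1\{F+P'(\ell)\in k\Lambda\}\Big]\,d\ell.$$

Condition on $\beta$ and $P'$, and apply (11). This replaces $k\Lambda$ by $\Lambda$ at the cost of a factor $k^{-\rho}$. Exactly $\rho$ arcs lie outside $\mathcal T$, so this factor turns the sum over $r$ into an average. Also $\sum_{x,\mathcal T}d_x=2m\kappa$. Lemma B.2, applied conditionally on $(\beta,P(\beta))$, now gives
$$\mathbb Ee^{-\lambda\tau}=\frac{2m\kappa\lambda}{\det(\Delta+\lambda D)}\;\mathbb Ee^{-\lambda(2m\beta+\Theta(F))}.$$
The polynomial $\det(\Delta+\lambda D)$ has roots $-\lambda_i$, and its linear coefficient is $2m\kappa$. So the first factor equals $\prod_{i\ge2}\lambda_i/(\lambda_i+\lambda)$. This proves (7). ∎

### Proof of Theorem 3.2

**Lemma B.3.** For every $F\in\mathbb Z^A$ and every $\delta>0$,
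$$\mathbb E\Theta(F)\le C\big(t_\star+m\|F\|_*\big), \tag{12}$$
$$\mathbb E\Theta(F)\le(1+\delta)\,t_{\rm hit}\log n+2(1+\delta^{-1})\,m\|F\|_*. \tag{13}$$

*Proof.* The node at which the last hole is cancelled never holds a particle, so $\min_v\ell^\circ_v=0$. This is also true if there are no holes at the start.

To prove (12), put $U=\max_v\ell_v^\circ$ and $\tilde P(\ell)=P(\ell)-\hat\ell$. Since $F+P(\ell^\circ)$ is a circulation, $\Delta\ell^\circ=-\operatorname{div}(F+\tilde P(\ell^\circ))$. Hence
$$U=\operatorname{osc}\ell^\circ\le\|F\|_*+\|\tilde P(\ell^\circ)\|_*.$$

Let $q=\mathsf M^2+\log n$ and $a_0=\max\{4\|F\|_*,q\}$, and take $a\ge a_0$. On the event $\{U\le a\}$, the vector $\tilde P(\ell^\circ)$ is the conditional expectation of $\tilde P(a)$ given the parking history. Jensen's inequality and Lemma A.2(a) give
$$\mathbb E\big[\|\tilde P(\ell^\circ)\|_*^4;\,U\le a\big]\le\mathbb E\|\tilde P(a)\|_*^4\le Ca^2q^2.$$
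If $a/2<U\le a$, then $\|\tilde P(\ell^\circ)\|_*\ge a/4$. So this event has probability at most $Cq^2/a^2$. Summing over $a=2^ja_0$ yields $\mathbb EU\le Ca_0$. Since $\Theta(F)\le2mU$, this proves (12).

To prove (13), fix $y\in V$ and put
$$g(v)=\delta+\frac{H(v,y)}{t_{\rm hit}},\qquad f=\log g.$$
For $v\ne y$ we have $\Delta g(v)=d_v/t_{\rm hit}$. By concavity of the logarithm,
$$\Delta f(v)\ge\frac{\Delta g(v)}{g(v)}\ge\frac{d_v}{(1+\delta)t_{\rm hit}}\qquad(v\ne y). \tag{14}$$
The expected return time to $y$ is $2m/d_y$, so
$$-\Delta f(y)\le\sum_{v\sim y}\frac{H(v,y)}{\delta\,t_{\rm hit}}\le\frac{2m}{\delta\,t_{\rm hit}}.$$
The function $\Delta f$ sums to zero and is negative only at $y$. Therefore
$$|\langle F,\nabla f\rangle|=|\langle\varphi^F,\Delta f\rangle|\le\frac{2m\|F\|_*}{\delta\,t_{\rm hit}}. \tag{15}$$

Consider
$$W_y=\exp\Big(\langle P(\ell^\circ),\nabla f\rangle+\sum_v\ell^\circ_v\,\frac{\Delta g(v)}{g(v)}\Big).$$
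This is the final value of an exponential Poisson martingale, because $\sum_{e^-=v}(e^{\nabla f(e)}-1)=-\Delta g(v)/g(v)$. Hence $\mathbb EW_y\le1$.

Since $F+P(\ell^\circ)$ is a circulation, $\langle P(\ell^\circ),\nabla f\rangle=-\langle F,\nabla f\rangle$. Choose $y$ with $\ell_y^\circ=0$. Then (14) and (15) give
$$\frac{\Theta(F)}{(1+\delta)t_{\rm hit}}\le\log\sum_{z\in V}W_z+\frac{2m\|F\|_*}{\delta\,t_{\rm hit}}.$$
The logarithm has expectation at most $\log n$, by Jensen's inequality. This proves (13). ∎

Return to $\pi_k$. The Poisson points read by the agent arrive at rate one, and each move uses up $k$ of them. The moment of move number $T_A$ is a stopping time. It is at most $\tau$, since all $P_e(\beta)\ge k$. Optional stopping and Theorem 3.5 give
$$k\,\mathbb E_{\pi_k}[T_A]\le\mathbb E\tau\le Ck^2m\sigma+\mathbb E\Theta(F)+t_{\rm hit}. \tag{16}$$
Here we used the eigentime identity $\sum_{i\ge2}\lambda_i^{-1}=\sum_y\frac{d_y}{2m}H(s,y)$ (Aldous and Fill, 2002).

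Write $r=\tilde r+\frac{k-1}2(\mathbf 1-\mathbf 1_{\mathcal T})$. Given $\mathcal T$, the coordinates of $\tilde r/k$ are independent, centred and bounded by $1$. We have
$$\|F\|_*\le\|P(\beta)\|_*+\tfrac{k+1}2\|\mathbf 1_{\mathcal T}\|_*+\|\tilde r\|_*+kR.$$
The triangle inequality over the intervals that define $\beta$, together with Wald's identity, gives $\mathbb E\|P(\beta)\|_*\le2\,\mathbb E\|P(b)\|_*$. By Lemma A.2, (1) and $\sigma\ge\log n\ge1$,
$$m\,\mathbb E\|F\|_*\le Ckm\big(\sqrt{\sigma+R}\;\mathsf M+\log n\big)\le Ck\sqrt{t_\circ t_\star}.$$

Inserting (13) into (16) now gives (5). Inserting (12) gives (4), because $2\sqrt{t_\circ t_\star}\le t_\star/k+kt_\circ$. ∎

### Proof of Theorem 3.3

Let $Y$ be the vector of initial counts. Use the construction of Appendix A, with ring times $Y_e+\{0,1,2,\dots\}$ and $\ell_0=\min_eY_e-1$. Almost surely the ring times are distinct and none is an integer. If a node is visited infinitely often, all its outgoing arcs are used infinitely often. By connectivity, $T_A<\infty$.

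*Step 1: periodicity.* Suppose a state $(x,\ell)$ has all $N_e(\ell)\ge1$. Then $N(\ell+1)=N(\ell)+\mathbf 1$, so $(x,\ell+1)$ is also a state, by Lemma A.1.

Apply this to the state $(x,\ell)$ just after move number $T_A$. Put $N=N(\ell)$ and $j_0=\lceil\ell_s\rceil$. For an integer $j\ge j_0$, let $(s,\ell^j)$ be the state with $\ell^j_s=j$, and put $N^j=N(\ell^j)$. The state with $j=j_0$ occurs between $(x,\ell)$ and $(x,\ell+1)$. Thus
$$N\le N^{j_0}\le N+\mathbf 1,\qquad \ell^{j+1}=\ell^j+1,\qquad N^{j+1}=N^j+\mathbf 1.$$

For $z\in\mathbb R^A$, define $\Psi(z)=\sum_e(z_e-\min z)$. Then $|\Psi(z)-\Psi(z')|\le2m\operatorname{osc}(z-z')$. Since $\min N=1$, we have $T_A=\Psi(N)+2m$. Therefore
$$|T_A-\Psi(N^j)|\le4m\qquad(j\ge j_0). \tag{17}$$

*Step 2: the law of the remainders.* For $j\ge j_0$, put $r=Y+N^j-\hat\ell^j\in(0,1]^A$. It equals $1$ exactly on the tree $\mathcal T$ of last exits, which is directed towards $s$. The pair $(\mathcal T,r)$ does not depend on $j$.

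Let $\mathbb Q$ be the law under which $\mathcal T$ is uniform and the coordinates of $r$ outside $\mathcal T$ are independent and uniform on $(0,1)$. We claim that the law of $(\mathcal T,r)$ is at most $2\mathbb Q$.

Fix an integer $j$ and a tree $\mathcal T$, and let $p$ be the density of $Y$. For each $c\in\Lambda$, the map
$$\big((\ell_v)_{v\ne s},(r_e)_{e\notin\mathcal T}\big)\longmapsto\hat\ell+r-c\qquad(\ell_s=j,\ \ r=1\text{ on }\mathcal T)$$
preserves volume, since each $v\ne s$ has exactly one outgoing arc in $\mathcal T$. On the event $\{j_0\le j\}$, the pair $(\mathcal T,r)$ therefore has density at most
$$\int_{\mathbb R^{V\setminus\{s\}}}\ \sum_{c\in\Lambda}p(\hat\ell+r-c)\,d\ell. \tag{18}$$

Let $p_{\rm div}$ be the density of $\operatorname{div}Y$ restricted to $V\setminus\{s\}$. Poisson summation in the space of circulations gives
$$\sum_{c\in\Lambda}p(z-c)=p_{\rm div}(\operatorname{div}z)\sum_{w\in\Lambda^*}e^{-2\pi^2a|w|^2}\cos(2\pi\langle w,z\rangle)\le2\,p_{\rm div}(\operatorname{div}z),$$
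where the inequality uses $a\ge\sigma$. To check the prefactor, use as coordinates of $z$ its divergence off $s$ and its values outside $\mathcal T$. This change of variables is unimodular and sends $\Lambda$ to $\{0\}\times\mathbb Z^\rho$. So the constant Fourier term is the marginal density $p_{\rm div}$.

Since $\operatorname{div}\hat\ell=\Delta\ell$ and $\det\Delta_s=\kappa$, the integral (18) is at most $2/\kappa$. Letting $j\to\infty$ proves the claim.

Under $\mathbb Q$, we have $r=\frac12(\mathbf 1+\mathbf 1_{\mathcal T})+\tilde r$, where the coordinates of $\tilde r$ are independent, centred and bounded by $1$ given $\mathcal T$. The claim and Lemma A.2 yield
$$\mathbb E\|r\|_*\le C\big((1+\sqrt R)\mathsf M+\log n\big). \tag{19}$$

*Step 3: the free field.* Since $N^j$ is a circulation, $\ell^j=j+\varphi^Y-\varphi^r$. Substitute this into $N^j=\hat\ell^j+r-Y$ to get
$$\big|\Psi(N^j)-\Psi(\hat\varphi^Y)\big|\le2m\big(\|r\|_*+1+2\|Y\|_\infty\big). \tag{20}$$
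The vector $\operatorname{div}Y$ has covariance $2a\Delta$, so $\varphi^Y$ has the law of $\sqrt{2a}\,\eta$. Hence $\mathbb E\Psi(\hat\varphi^Y)=2m\sqrt{2a}\,\mathsf M$.

Finally, $\mathbb E\|Y\|_\infty\le C\sqrt{a\log n}$ and $\log n\le\sqrt{a\log n}$. Combining (17), (19), (20) and (1) proves (6).

Under the additional assumptions, $n\to\infty$ and so $a\to\infty$. Both error terms in (6) are then $o(\sqrt{am\,t_{\rm cov}})$, and $m\mathsf M^2\sim t_{\rm cov}$ by Zhai's theorem. ∎

### Proof of Corollary 3.4

Taking $a=\sigma$ in (6) and using (1) gives $\mathbb E_{\pi^\sigma}[T_A]\le C\sqrt{t_\circ t_\star}$. Combine this bound and (4) with Theorem 3.1(a) and (2). ∎

## C Proof of Results in Section 4

### Proof of Theorem 4.1

On the torus, $m=2n$, $t_{\rm hit}\sim\frac1\pi n\log n$ and $t_{\rm cov}\sim\frac1\pi n\log^2n$ (Aldous and Fill, 2002; Dembo et al., 2004). Theorem 3.1(c) gives $t_\circ=O(n\log n)$. So (5) becomes
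$$\mathbb E_{\pi_k}[T_A]\le\frac{n\log^2n}{\pi k}\Big(1+\delta+o(1)+\frac{Ck}{\delta\sqrt{\log n}}+\frac{Ck^2}{\log n}\Big).$$
Letting $n\to\infty$ and then $\delta\to0$ proves (a). Part (b) follows from (4) and Corollary 3.4. Part (c) is the last assertion of Theorem 3.3, whose assumptions hold because $a/\log n\to\infty$. ∎

### Proof of Theorem 4.2

The boundaries of the inner faces, together with the cycles of length two, span the circulations of a plane graph. Each boundary walk decomposes into directed cycles of length at most $L$. By Theorem 3.1(b), $m\sigma\le C_Ln\log n$.

Jonasson and Schramm (2000) proved that a connected planar graph of maximum degree at most $L$ has $t_{\rm cov}\ge c_Ln\log^2n$, for some $c_L>0$. Matthews' bound $t_{\rm cov}\le t_{\rm hit}(1+\log n)$ then gives $n\log n\le C_Lt_{\rm hit}$. Hence $t_\circ\le C_Lt_{\rm hit}$ and $t_\star\le C_Lt_{\rm cov}$. The two claims follow from (4) and Corollary 3.4. ∎
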